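\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof that Testing Proportional Justified Representation is coNP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In approval-based committee voting, proportional justified representation (PJR) requires that large groups of voters with common interests be adequately represented. Aziz and Huang (2016) proved that deciding whether a given committee satisfies PJR is coNP-complete, by a reduction from \textsc{Balanced Biclique}. We give a shorter proof directly from \textsc{Clique}. Each vertex and each edge of the graph is a voter, and correctness follows by counting the vertices and edges that a vertex set can contain. The same reduction shows that the problem is coW[1]-hard with respect to the maximum ballot size, even if every voter approves at most two committee members.
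\end{abstract}

\maketitle

\section{Introduction}

In approval-based committee voting, $k$ candidates are to be chosen on the basis of the sets of candidates that the voters approve. To say when such a committee is representative, Aziz et al.~\cite{ABC} introduced \emph{justified representation (JR)} and \emph{extended justified representation (EJR)}. S\'anchez-Fern\'andez et al.~\cite{SF} introduced \emph{proportional justified representation (PJR)}, which lies between the two.

Aziz and Huang~\cite{AH} proved that testing a given committee for PJR is coNP-complete; the result later appeared in~\cite{AEH}. Their proof, which adapts the one for EJR in~\cite{ABC}, is the simplest earlier proof that we know of. It builds three groups of voters and three groups of candidates, with sizes tuned to one another. Its starting point is \textsc{Balanced Biclique}, whose hardness requires a further reduction from \textsc{Clique}~\cite{Johnson}.

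In this paper, we prove the same theorem in one step from \textsc{Clique}. To look for a clique of size $h$, we elect all the vertices. Each vertex and each edge becomes a voter, who approves its own vertices and a fixed set of $h+1$ losing candidates. Padding then sets the number of voters per seat to $h/2$. A group whose members involve $s$ vertices needs $(s+1)h/2$ members to claim a further seat, and it has at most $(s+1)s/2$. Since there are only $h+1$ losers to agree on, $s$ is at most $h$, and only a clique of size $h$ can complain.

Counting edges against their endpoints is a standard device. The closest use we know is the reduction of Gaspers et al.~\cite[Lemma~2]{GKOSS} from \textsc{Clique} to finding a small set that violates Hall's condition. In voting, \textsc{Clique} has been used to show hardness of verification for weak rankings~\cite{BP} and for temporal elections~\cite{EOPT}. Hardness of finding sets with a small union has been used for a variant of JR with candidate qualities~\cite{BDKU}, and He et al.~\cite{HVE} give a short reduction from \textsc{Balanced Biclique} for a single prescribed level of the axiom PJR+. Those results concern other testing problems. Our contribution is a choice of ballots and quota under which one count handles all levels of ordinary PJR at once.

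Aziz and Huang also asked whether testing PJR is \emph{fixed-parameter tractable (FPT)} in the maximum ballot size $a$, or in the maximum number $d$ of voters approving a candidate. Our reduction shows that the answer for $a$ is no, unless $\mathrm{FPT}=\mathrm{W}[1]$. For completeness, we include the routine enumeration that gives a positive answer for $d$. Table~\ref{tab:summary} lists the results.

\begin{table}[h!]
\centering
\begin{tabular}{lll}
\toprule
Parameter & Complexity & Reference\\
\midrule
none & coNP-complete~\cite{AH} & Th.~\ref{th:main} (new proof)\\
$a$: maximum ballot size & coW[1]-hard & Th.~\ref{th:a}\\
$d$: maximum approvals of a candidate & in FPT & Th.~\ref{th:d}\\
\bottomrule
\end{tabular}
\caption{Results on testing a committee for PJR.}
\label{tab:summary}
\end{table}

\section{Approval Ballots and Proportional Justified Representation}

An election has a set $N$ of $n\ge 1$ voters, a set $C$ of $m$ candidates, and a committee size $k$ with $1\le k\le m$. The \emph{ballot} of voter $i$ is the set $A_i\subseteq C$ of candidates she approves, and $\vec A=(A_i)_{i\in N}$ is the \emph{profile}. A \emph{committee} is a set $W\subseteq C$ with $|W|=k$.

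\begin{definition}[Proportional justified representation]
A \emph{violation} for a committee $W$ is a pair $(X,\ell)$, where $X\subseteq N$ and $\ell\in\{1,\dots,k\}$, such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|X|\ge \ell\, n/k$,
\item $\bigl|\bigcap_{i\in X}A_i\bigr|\ge \ell$, and
\item $\bigl|W\cap\bigcup_{i\in X}A_i\bigr|<\ell$.
\end{enumerate}
The committee \emph{satisfies PJR} for $(\vec A,k)$ if it has no violation.
\end{definition}

In words, the group $X$ is large enough to claim $\ell$ seats and agrees on $\ell$ candidates, yet fewer than $\ell$ winners are approved by any of its members.

\section{Results}

We begin with the main theorem. The only outside fact it uses is that \textsc{Clique} is NP-complete~\cite{Karp}. This problem asks, given a simple graph $G=(V,E)$ and an integer $h$ with $2\le h\le |V|$, whether $G$ has $h$ pairwise adjacent vertices.

\begin{theorem}\label{th:main}
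Deciding whether a given committee $W$ satisfies PJR for a given profile $\vec A$ and committee size $k$ is coNP-complete.
\end{theorem}

\begin{proof}
A violation can be checked in polynomial time, so the problem is in coNP.

For hardness, take an instance $(G,h)$ of \textsc{Clique}. Let $F$ consist of the vertices and edges of $G$, viewed as subsets of $V$ of size one and two. Note that
\begin{equation}
\begin{gathered}
\text{a set of $s$ vertices contains at most $s+\tbinom s2=\tfrac{(s+1)s}{2}$ members of $F$,}\\
\text{with equality if and only if it is a clique.}
\end{gathered}
\tag{$*$}
\end{equation}

Let $W$ consist of $V$ and enough new candidates to make $k=2|F|$. Let $C=W\cup D$, where $D$ is a set of $h+1$ further candidates. Each $f\in F$ is a voter with ballot
\[
A_f=f\cup D.
\]
Add voters with empty ballots until $n=h|F|$, so that $n/k=h/2$. This takes polynomial time. We show that $W$ has a violation if and only if $G$ has a clique of size $h$.

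Suppose that $S$ is a clique of size $h$, and let $X$ be the set of members of $F$ contained in $S$. By $(*)$, $|X|=(h+1)\,n/k$. These voters all approve the $h+1$ candidates in $D$, and together they approve only $h$ winners, those in $S$. As $h+1\le 2|V|\le k$, the pair $(X,h+1)$ is a violation.

Conversely, suppose that $(X,\ell)$ is a violation. By (ii), no voter in $X$ has an empty ballot, so $X\subseteq F$. Let $S=\bigcup_{f\in X}f$ be the set of winners approved by voters in $X$, and let $s=|S|$. Then (iii) gives $\ell\ge s+1$, and (i) gives
\[
|X|\ge \frac{(s+1)h}{2}>s.
\]
A vertex belongs to at most $s$ members of $X$: its singleton and at most $s-1$ edges. So no vertex is approved by all of $X$, and the commonly approved candidates are exactly those in $D$. Now (ii) gives $s+1\le\ell\le h+1$, that is, $s\le h$. Hence, by $(*)$,
\[
\frac{(s+1)h}{2}\;\le\;|X|\;\le\;\frac{(s+1)s}{2}\;\le\;\frac{(s+1)h}{2}.
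\]
Equality holds throughout, so $s=h$ and, by $(*)$, $S$ is a clique.
\end{proof}

The empty ballots are only a convenience. To avoid them, assume $h\ge3$ and let each padding voter approve one new candidate of her own, outside $W$. By (i), a violating group has at least two members, so by (ii) it still contains no padding voter.

Next, we read off from the construction what happens for the parameter $a=\max_{i\in N}|A_i|$.

\begin{theorem}\label{th:a}
Testing PJR is coNP-complete, and coW[1]-hard with respect to $a$, even if every voter approves at most two members of the given committee. In particular, it is not in FPT with respect to $a$ unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{theorem}

\begin{proof}
In the election built above, every voter approves at most two members of $W$, and $a\le h+3$. The construction is therefore also a parameterized reduction to the complement of our problem from \textsc{Clique} with parameter $h$, which is W[1]-hard~\cite{DF}. The last claim follows because FPT is closed under complement.
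\end{proof}

Finally, we consider $d=\max_{c\in C}|\{i\in N: c\in A_i\}|$.

\begin{theorem}\label{th:d}
PJR can be tested in time $2^d\cdot\mathrm{poly}(n,m)$.
\end{theorem}

\begin{proof}
By (ii), all voters in a violating group approve some common candidate. There are at most $m2^d$ such groups. List them, and check (i)--(iii) for each nonempty group and each $\ell\in\{1,\dots,k\}$.
\end{proof}

We have shown that the hardness of testing PJR follows directly from that of \textsc{Clique}. The new and the original reduction keep different parameters small. Ours has short ballots and a large committee. That of Aziz and Huang has long ballots and a small committee, and so, as He et al.~\cite[Remark~6]{HVE} observe, it yields coW[1]-hardness with respect to $k$ when combined with Lin's theorem on bicliques~\cite{Lin}.

\end{document}
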